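\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,xcolor,mdframed,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\lpred}{\ell_{\mathrm{pred}}}
\newcommand{\lsub}{\ell_{\mathrm{sub}}}
\newcommand{\lvi}{\ell_{\mathrm{VI}}}

\title{\LARGE\bf Feedback Governs the Calibration of the Suboptimality Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A game can be fitted to data by minimizing what its players would gain by deviating from the observed actions. Feik, Pinson and Paccagnan proved that this suboptimality loss is at least $\mu-L/2$ times the squared prediction error, where $\mu$ is the modulus of strong monotonicity and $L$ bounds the curvature of the utilities. A standard argument raises the constant to $\mu^2/(2L)$. We show that the decay in $1/L$ is caused by feedback between the players. First, if the players can be ranked in $h+1$ layers with feedback at most $\Lambda$, we prove a bound that depends on $L$ only logarithmically and needs no bound on the influence of earlier layers on later ones. Second, we show that without feedback the optimal constant is asymptotic to $2\mu/(h\ln(L/\mu))$. On a signed network, the constant $\mu^2/(2L)$ remains optimal for large $L/\mu$ exactly when there is a positive cycle. Third, we remove strong monotonicity and determine, for each game, the best constant that is uniform over private costs and constraints. In networked Cournot competition this gives a guarantee that is independent of the number of firms and holds even if the game is not monotone.
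\end{abstract}

\section{Introduction}

Models of markets and networks are often estimated from the actions of their participants and then used to predict new equilibria. The natural criterion is the predictability loss $\lpred$, the squared distance between an observation and the predicted equilibrium. It is hard to minimize \cite{aswani}, so convex surrogates are used instead. Two of them are the inverse variational inequality (VI) loss $\lvi$ \cite{bertsimas} and the suboptimality loss $\lsub$ \cite{esfahani,feik}. The latter is the Nikaid\^o--Isoda gap \cite{nikaido}, which was also used for inverse games in \cite{goktas}. A surrogate is justified by a \emph{calibration constant}, a number $c>0$ such that the surrogate is at least $c\,\lpred$.

For one agent with a $\mu$-strongly concave utility, $\lsub$ has calibration constant $\mu/2$ \cite{esfahani}. For $\mu$-strongly monotone games with $L$-smooth utilities, Feik, Pinson and Paccagnan \cite[Thm.~1]{feik} proved
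\begin{equation}\label{eq:old}
(\mu-L/2)\,\lpred\le\lsub\le\lvi .
\end{equation}
The lower bound is void once $L\ge2\mu$. Shortening the deviation in their proof, as is usual for regularized gap functions \cite{fukushima}, \cite[Ch.~10]{fp}, gives the constant $\mu^2/(2L)$. We treat this constant as known and take it as our baseline. It cannot be improved in terms of $\mu$ and $L$ alone. Yet it deteriorates as soon as one player has a steep cost, although steepness is harmless for a single agent.

\medskip
We identify when this deterioration is real. A profile far from equilibrium can have a small loss if several players hold one another in place, each being willing to move only after the others have moved. We measure this effect by a \emph{feedback} parameter. Influence that runs in one direction does not count as feedback. It nevertheless has a price, which turns out to be logarithmic in $\kappa:=L/\mu$. We make three contributions.
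\medskip

\begin{mdframed}[hidealllines=true,backgroundcolor=blue!10]
\textbf{C1.} For games with feedback at most $\Lambda$ at depth $h$, we replace $\mu-L/2$ in \eqref{eq:old} by
\[
\frac{\mu^2}{\min\{2L,\;B\mu+4B^2\Lambda\}},
\]
where $B\le2+h(2+\ln\kappa)$.
\end{mdframed}

\begin{mdframed}[hidealllines=true,backgroundcolor=blue!10]
\textbf{C2.} For $\Lambda=0$ and every $h\ge1$, we show that this bound is asymptotically optimal, including its leading constant. We deduce that signed networks fall into three classes, with worst-case constants of order $\mu$, $\mu/\ln\kappa$ and $\mu/\kappa$.
\end{mdframed}

\begin{mdframed}[hidealllines=true,backgroundcolor=blue!10]
\textbf{C3.} Without monotonicity, we give the exact calibration constant of a game under arbitrary convex private costs and constraints, and we characterize when it is positive. We apply this to networked Cournot competition.
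\end{mdframed}
\medskip

Error bounds for gap functions beyond monotonicity appear in \cite{kanzow,ling}, and the uniform block P-property that arises in C3 is a standard tool for VIs and network games \cite{fp,parise}. Its sufficiency is therefore to be expected. What C3 adds is necessity and the exact constant. Positive cycles are known to be necessary for multiple steady states, as conjectured by Thomas and proved by Soul\'e \cite{soule}. In C2 the equilibrium is always unique, and the cycles decide how well the loss locates it. Our proofs also use proximal regularization \cite{rockafellar} and player weights in the manner of Rosen \cite{rosen}.

\section{Feedback and the Suboptimality Loss}

\subsection{Inverse Game Setup}

There are $P$ players. Player $i$ chooses $x_i\in\X_i(s)$ and obtains $U_i(x,s;\theta)$, where $s$ is a context and $\theta$ is the parameter to be learned. All our results concern one observation $\hat x\in\X:=\prod_i\X_i$ and one candidate $\theta$, so we suppress $s$ and $\theta$. Bounds for a dataset follow by averaging. Norms are Euclidean, $a_+=\max\{a,0\}$, and $\X$ has more than one point.

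\begin{assumption}[Smooth convex game]\label{ass}
Each $\X_i$ is non-empty, compact and convex. Each $U_i$ is continuous on $\X$ and, as a function of $x_i$, is concave with $L$-Lipschitz gradient, where $L>0$.
\end{assumption}

A game with compact convex action sets and continuous utilities that are concave in the own action has a Nash equilibrium \cite[Thm.~1]{rosen}. The pseudo-gradient $F$ has blocks $F_i=-\nabla_{x_i}U_i$. It is \emph{$\mu$-strongly monotone}, for $\mu>0$, if
\[
(F(x)-F(y))^\top(x-y)\ge\mu\|x-y\|^2\qquad\forall x,y\in\X .
\]
In that case the equilibrium is unique and $\kappa=L/\mu\ge1$. The three losses are
\begin{align*}
\lsub&=\textstyle\sum_i\ell_i,\quad
\ell_i=\max_{x_i\in\X_i}U_i(x_i,\hat x_{-i})-U_i(\hat x),\\
\lvi&=\textstyle\max_{x\in\X}F(\hat x)^\top(\hat x-x),\\
\lpred&=\min\{\|\hat x-x^\star\|^2:\ x^\star\text{ is an equilibrium}\}.
\end{align*}

\subsection{Measuring Feedback}

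Take two profiles $x,y$ and put $d=x-y$. Then $d_i^\top F_i$ is player $i$'s marginal gain from moving in the direction from $x_i$ to $y_i$. We rank the players, and ask how much this gain can grow when players of the same or a later rank also move towards $y$.

\begin{definition}[Feedback]\label{def}
Let $h\ge0$ be an integer. For $x,y\in\X$ and a ranking $\pi:\{1,\dots,P\}\to\{0,\dots,h\}$, let
\[
e_i=\sup_{x'}\ d_i^\top\big[F_i(x')-F_i(x'_i,x_{-i})\big]\ \ge0,
\]
where $x'_r$ ranges over the segment $[x_r,y_r]$ if $\pi(r)\ge\pi(i)$, and $x'_r=x_r$ otherwise. The game has \emph{feedback at most $\Lambda$ at depth $h$} if every pair $x,y$ admits a ranking with $\sum_ie_i\le\Lambda\|d\|^2$.
\end{definition}

We record three properties. First, adding to $U_i$ a function of $x_i$ alone leaves $e_i$ unchanged, so private costs create no feedback.

Second, $\Lambda$ is easy to bound. Fix one ranking. For $r\ne i$ with $\pi(r)\ge\pi(i)$, let $C_{ir}$ be a Lipschitz constant of $F_i$ in $x_r$, and let $C_{ir}=0$ for all other pairs. Then $e_i\le\|d_i\|\sum_rC_{ir}\|d_r\|$, so we may take
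\begin{equation}\label{eq:C}
\Lambda=\|C\|_2 .
\end{equation}
Thus a game with Lipschitz $F$ has finite feedback at every depth, and the influence of earlier on later players does not enter \eqref{eq:C}. If the dependence graph is acyclic and its longest path has $h$ edges, then $\Lambda=0$ at depth $h$.

Third, the ranking may depend on the pair $x,y$. For this reason negative cycles create no feedback either, as Corollary~\ref{cor:signed} will show.

\subsection{The Loss Hierarchy}

Define
\begin{align*}
A(\kappa)&=\min_{0<\tau\le1}\big(1+\ln\tfrac1\tau\big)(1+\kappa\tau^2),\\
B&=2+hA(\kappa).
\end{align*}
The function $A$ is nondecreasing. The choices $\tau^2=1/\kappa$ and $\tau^2=1/(\kappa\ln\kappa)$ give, respectively,
\begin{equation}\label{eq:A}
A(\kappa)\le2+\ln\kappa,\qquad A(\kappa)\le\big(\tfrac12+o(1)\big)\ln\kappa ,
\end{equation}
the latter as $\kappa\to\infty$. Our main result is the following.

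\begin{theorem}[Loss hierarchy with feedback]\label{thm:main}
Let Assumption~\ref{ass} hold and let $F$ be $\mu$-strongly monotone. If the game has feedback at most $\Lambda\in[0,\infty]$ at depth $h$, then every observation $\hat x\in\X$ satisfies
\[
\frac{\mu^2}{\min\{2L,\;B\mu+4B^2\Lambda\}}\;\lpred\;\le\;\lsub\;\le\;\lvi .
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The value $\Lambda=\infty$ imposes no condition, and $\mu^2/(2L)\ge\mu-L/2$, so Theorem~\ref{thm:main} contains \eqref{eq:old}. For fixed $\mu$, $h$ and finite $\Lambda$, it reduces the dependence on $L$ from linear to polylogarithmic. For example, if $h=1$, $\Lambda=0$ and $\kappa=10^6$, then $\tau=1/4000$ gives a constant above $\mu/12$, whereas the baseline is $\mu/(2\cdot10^6)$.

The proof releases the layers from their observed actions one at a time, starting with the last, while the released players stay in equilibrium. Strong monotonicity bounds the length of the resulting path by the deviation gains of the moving layer. The logarithm counts the scales on which this path can make progress. The next result shows that all layers can use all of these scales in the same game.

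\begin{theorem}[Optimality]\label{thm:sharp}
Let $c(\mu,L,h,\Lambda)$ be the largest constant $c$ such that $c\,\lpred\le\lsub$ for all games and observations as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item For every fixed $h\ge1$, as $\kappa\to\infty$,
\[
c(\mu,L,h,0)=\frac{(2+o(1))\,\mu}{h\ln\kappa}.
\]
\item For all $L\ge\mu>0$, $h\ge0$ and $\Lambda\ge0$,
\[
c(\mu,L,h,\Lambda)\le\frac{\mu^2}{2\min\{L,\mu+\Lambda\}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Hence the constant of Theorem~\ref{thm:main} is asymptotically exact for $\Lambda=0$ and exact for $\Lambda\ge L-\mu$. In between, it is optimal up to a factor $2B^2$.

We now specialize to scalar actions. Consider a digraph on the players, without loops, whose edges carry signs. Parallel edges of opposite signs are allowed. A game is \emph{compatible} with the graph if, for $r\neq i$, the marginal utility $\partial U_i/\partial x_i$ is nonincreasing in $x_r$ unless there is a positive edge $r\to i$, and nondecreasing in $x_r$ unless there is a negative edge $r\to i$. A directed cycle is \emph{positive} if the product of its signs is positive.

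\begin{corollary}[Signed networks]\label{cor:signed}
Fix a signed digraph whose longest simple directed path has $h$ edges. Let $c$ be the largest calibration constant valid for all compatible $\mu$-strongly monotone games satisfying Assumption~\ref{ass}.
\begin{enumerate}
\item If there is no edge, then $c=\mu/2$.
\item If there is an edge but no positive cycle, then
\[
\frac{\mu}{2+h(2+\ln\kappa)}\le c\le\frac{(2+o(1))\,\mu}{\ln\kappa},
\]
where the upper bound is for $\kappa\to\infty$.
\item If there is a positive cycle, then $c=\mu/(2\kappa)$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix.\end{proof}

\section{Exact Calibration without Monotonicity}

We turn from classes of games to a single game. In inverse learning, costs and feasible sets change with the context and the parameter, so a guarantee should hold uniformly over them. A \emph{variant} of a game has non-empty compact convex action sets $\X_i'\subseteq\X_i$ and utilities $U_i(x)-\psi_i(x_i)$, where $\psi_i$ is continuous and convex on $\X_i'$. Let $c^\star$ be the largest $c\ge0$ such that $c\,\lpred\le\lsub$ for every variant and every observation feasible for it.

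A variant may have many equilibria, and $\lpred$ refers to the nearest one. Still, $c^\star$ has a formula in which no equilibrium appears. For $x,y\in\X$ and $d=x-y$, put
\begin{multline*}
D(x,y)=\sum_i\max_{0\le t\le1}\big[U_i(x_i-td_i,x_{-i})\\[-1ex]
-U_i(x)-t\,d_i^\top F_i(y)\big],
\end{multline*}
and define
\[
\nu=\inf_{x\ne y}\frac{\sum_i\big(d_i^\top[F_i(x)-F_i(y)]\big)_+}{\|d\|^2}.
\]
The condition $\nu>0$ says that $F$ is a uniform block P-function \cite{parise}. Strong monotonicity implies $\nu\ge\mu$.

\begin{theorem}[Exact constant]\label{thm:exact}
Under Assumption~\ref{ass},
\[
c^\star=\inf_{x\ne y}\frac{D(x,y)}{\|x-y\|^2},
\qquad\frac{\nu^2}{2L}\le c^\star\le\nu .
\]
In particular, $c^\star>0$ if and only if $F$ is a uniform block P-function.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\begin{corollary}[Quadratic games]\label{cor:quad}
If in addition $F(x)=Hx-q$ and $\X$ has non-empty interior, then
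\[
c^\star=\min_{\|d\|=1}\sum_i\max_{0\le t_i\le1}
\Big[t_i\,d_i^\top(Hd)_i-\tfrac{t_i^2}{2}\,d_i^\top H_{ii}d_i\Big].
\]
\end{corollary}
\begin{proof}
The second-order expansion of $U_i$ in $x_i$ is exact. It shows that $D(x,y)$ equals the displayed sum, which is homogeneous of degree two in $d$. Every direction $d$ occurs, since $\X$ has an interior point.
\end{proof}

Setting all $t_i=1$ gives $d^\top Md$ with $M=\frac12(H+H^\top)-\frac12\operatorname{diag}(H_{11},\dots,H_{PP})$. This recovers the constant $\lambda_{\min}(M)$ of \cite[Cor.~2]{feik} as a lower bound on $c^\star$.

\section{Case Study: Networked Cournot Competition}

\subsection{Setup}

In the model studied in \cite{feik}, firm $i$ ships $x_{ik}\in[0,\bar q_{ik}]$ to each market $k$ that it serves, where $\bar q_{ik}>0$. On that link it earns
\[
x_{ik}\Big(\alpha_k-\beta_{ik}\sum_rx_{rk}\Big)-c_{ik}x_{ik}-\frac{\gamma_i}{2}x_{ik}^2,
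\]
with $\beta_{ik}>0$ and $\gamma_i\ge0$. Profits and constraints separate over links. We may therefore treat each link as a player without changing the equilibria or the losses.

Let $\beta_{\min}$ and $\beta_{\max}$ be the extreme slopes. For $0<\tau\le\beta_{\min}$, choose $t_{ik}=\tau/\beta_{ik}$ in Corollary~\ref{cor:quad}. The sum of the brackets becomes
\begin{multline}\label{eq:cournot}
\tau\sum_k\Big(\sum_id_{ik}\Big)^2\\
+\sum_{i,k}\Big[\tau(1-t_{ik})+\gamma_it_{ik}\big(1-\tfrac{t_{ik}}2\big)\Big]d_{ik}^2 .
\end{multline}

\subsection{Discussion}

With $\tau=\beta_{\min}/2$, equation \eqref{eq:cournot} yields
\[
\lsub\ge\tfrac14\beta_{\min}\,\lpred
\]
on every network and for arbitrary continuous convex link costs. The constant is exact when $\gamma=0$ and two firms have slope $\beta_{\min}$ in a common market: take $d=\pm1/\sqrt2$ on their two links.

The experiments of \cite{feik} draw games with $\beta_{ik}\in[0.2,0.4]$ and $\gamma_i\ge0.5$. For $\tau=0.2$ we have $t_{ik}\in[\frac12,1]$. The bracket in \eqref{eq:cournot} is concave in $t_{ik}$ and at least $1/4$ at both endpoints, so $c^\star\ge1/4$ for any number of firms. The earlier constants do not have this property. Take one market with an even number $n$ of firms and $\gamma_i=0.5$. Give half of them $\beta_i=0.2$ and $d_i=3$, and the others $\beta_i=0.4$ and $d_i=-2$. Then
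\[
d^\top Md=\frac{13n}{8}-\frac{n^2}{20},\qquad
d^\top Hd=\frac{99n-n^2}{20}.
\]
So $\lambda_{\min}(M)<0$ for $n\ge34$, and the game is not monotone for $n\ge100$.

Finally, suppose that the markets form a supply chain with $h+1$ tiers. Let the intercepts and the convex link costs in each tier depend, possibly nonlinearly, on the outputs of earlier tiers. If each market has at most $n$ firms, \eqref{eq:C} gives feedback at most $(n-1)\beta_{\max}$ at depth $h$. Whenever this game satisfies Assumption~\ref{ass} and is strongly monotone, Theorem~\ref{thm:main} shows that steep costs affect the guarantee only through $\ln\kappa$.

\section{Concluding Remarks}

Up to factors depending on the depth and on $\ln\kappa$, the worst-case calibration constant of the suboptimality loss is $\mu^2/\min\{L,\mu+\Lambda\}$. We determined its asymptotics for games without feedback, and its exact value for each game under varying private costs. We have not closed the factor $2B^2$ between our bounds for $0<\Lambda<L-\mu$, nor determined the optimal constant when $h$ grows with $\kappa$.

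\appendix

Several proofs restrict the game to the segments between two profiles $x\ne y$. Put $d=x-y$. Players with $d_i=0$ are held fixed and omitted. For the others, let $z_i\in[0,1]$ represent the action $x_i-z_id_i$. Thus $z=0$ is the profile $x$ and $z=\mathbf 1$ is the profile $y$. Write
\[
G_i(z)=\frac{\partial U_i}{\partial z_i}=d_i^\top F_i,\qquad
|z|^2=\sum_iz_i^2\|d_i\|^2 .
\]
If $F$ is $\mu$-strongly monotone, then
\begin{equation}\label{eq:mon}
(G(z)-G(z'))^\top(z'-z)\ge\mu|z-z'|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is that of \cite{feik}: by concavity, $\ell_i\le\max_{x_i\in\X_i}F_i(\hat x)^\top(\hat x_i-x_i)$, and we sum over $i$.

Let $x^\star$ be the equilibrium, and assume that $d=\hat x-x^\star\ne0$. Since $F(x^\star)^\top d\ge0$, we have $F(\hat x)^\top d\ge\mu\|d\|^2$. The deviations $\hat x_i-td_i$ with $t=\mu/L$ give the baseline
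\[
\lsub\ge tF(\hat x)^\top d-\tfrac{L}{2}t^2\|d\|^2\ge\frac{\mu^2}{2L}\|d\|^2 .
\]
From now on let $\Lambda<\infty$. We use the coordinates above with $(x,y)=(\hat x,x^\star)$, and a ranking $\pi$ from Definition~\ref{def}. \emph{Layer $k$} consists of the players with $\pi(i)=k$.

\smallskip\noindent\emph{Step 1: Individual gains.}
Let $q_i(t)=G_i(t,0_{-i})+e_i$ for $t\in[0,1]$. By Definition~\ref{def},
\begin{equation}\label{eq:dom}
G_i(z)\le q_i(z_i)\ \text{ if $z_r=0$ whenever $\pi(r)<\pi(i)$}.
\end{equation}
By \eqref{eq:mon} and smoothness, the difference quotients of $q_i$ lie in $[-L\|d_i\|^2,-\mu\|d_i\|^2]$. Let $w_i$ maximize $\int_0^wq_i$ over $w\in[0,1]$, and let $W_i$ be the maximum. If $w_i<1$, then $q_i(w_i)\le0$. If $w_i>0$, then $q_i(w_i)\ge0$, and so $q_i(t)\ge\mu\|d_i\|^2(w_i-t)$ on $[0,w_i]$. Moreover, $\int_0^{w_i}G_i(t,0_{-i})\,dt$ is the gain from a feasible deviation at $\hat x$. Hence
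\begin{equation}\label{eq:W}
\tfrac\mu2\,w_i^2\|d_i\|^2\le W_i\le\ell_i+e_i .
\end{equation}
Let $W^k$ be the sum of $W_i$ over layer $k$.

\smallskip\noindent\emph{Step 2: Equilibria with caps.}
For caps $b_i\in[0,1]$, let $\zeta(b)$ be the equilibrium of the game restricted to $\prod_i[0,b_i]$. It exists, is unique by \eqref{eq:mon}, and is the point $z$ of this box satisfying
\begin{equation}\label{eq:kkt}
G_i(z)>0\Rightarrow z_i=b_i,\qquad G_i(z)<0\Rightarrow z_i=0 .
\end{equation}
For $z=\zeta(b)$ and $z'=\zeta(b')$, these conditions give
$G_i(z)(z_i'-z_i)\le G_i(z)_+(b_i'-b_i)$,
and likewise with the roles exchanged. Adding these inequalities and using \eqref{eq:mon},
\begin{equation}\label{eq:caps}
\mu|z-z'|^2\le\sum_i(b_i'-b_i)\big(G_i(z)_+-G_i(z')_+\big).
\end{equation}
For $0\le k\le h+1$, let $z^k$ be the equilibrium with cap $0$ when $\pi(i)<k$ and cap $1$ otherwise. Then $z^0=\mathbf 1$ and $z^{h+1}=0$.

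\smallskip\noindent\emph{Step 3: The last layer.}
The vector $v=z^h$ is supported on layer $h$, and $G(v)^\top v\ge0$ by \eqref{eq:kkt}. For $0\le t<1$, \eqref{eq:mon} and \eqref{eq:dom} therefore give
\[
\mu(1-t)|v|^2\le G(tv)^\top v\le\sum_{\pi(i)=h}v_i\,q_i(tv_i).
\]
Integrating over $t$ yields
\begin{equation}\label{eq:last}
\mu|z^h-z^{h+1}|^2\le2W^h .
\end{equation}

\smallskip\noindent\emph{Step 4: The other layers.}
Fix $k<h$. For $t\in[0,1]$, let $z(t)$ be the equilibrium with caps $0$ on the layers before $k$, caps $tw_i$ on layer $k$, and caps $1$ on the later layers. Clearly $z(0)=z^{k+1}$. Also $z(1)=z^k$. Indeed, if $G_i(z(1))>0$ for a player in layer $k$, then $z_i(1)=w_i$ and $q_i(w_i)>0$ by \eqref{eq:dom}, which forces $w_i=1$. So $z(1)$ satisfies the conditions \eqref{eq:kkt} that characterize $z^k$. Define
\[
g(t)=\!\sum_{\pi(i)=k}\!w_iG_i(z(t))_+,\quad
\bar g(t)=\!\sum_{\pi(i)=k}\!w_iq_i(tw_i).
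\]
Each term of $\bar g$ is nonnegative, so $0\le g\le\bar g$ by \eqref{eq:dom} and \eqref{eq:kkt}. We have $\int_0^1\bar g=W^k$, and by \eqref{eq:W},
\[
\bar g(0)-\bar g(t)\le tL\sum_{\pi(i)=k}w_i^2\|d_i\|^2\le2\kappa tW^k .
\]
Integrating this over $[0,\tau]$, for any $\tau\in(0,1]$, shows that
\begin{equation}\label{eq:area}
\tau g(0)+\int_\tau^1g\le\tau\bar g(0)+\int_\tau^1\bar g\le(1+\kappa\tau^2)W^k .
\end{equation}
By \eqref{eq:caps}, for $t<t'$,
\begin{equation}\label{eq:inc}
\mu|z(t')-z(t)|^2\le(t'-t)\big(g(t)-g(t')\big).
\end{equation}
In particular, $g$ is nonincreasing.

Let $t_j=\tau^{1-j/n}$ and $g_j=g(t_j)$ for $0\le j\le n$. Then $t_j-t_{j-1}=(\tau^{-1/n}-1)t_{j-1}$. Apply \eqref{eq:inc} on $[0,\tau]$ and on each $[t_{j-1},t_j]$. The triangle and Cauchy--Schwarz inequalities give
\[
\mu|z(1)-z(0)|^2\le\big(1+n(\tau^{-1/n}-1)\big)\,S,
\]
where
\begin{align*}
S&=\tau(g(0)-g_0)+\sum_{j=1}^nt_{j-1}(g_{j-1}-g_j)\\
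&=\tau g(0)+\sum_{j=1}^n(t_j-t_{j-1})g_j-g_n .
\end{align*}
Since $g$ is nonnegative and nonincreasing, $S\le\tau g(0)+\int_\tau^1g$. We use \eqref{eq:area}, let $n\to\infty$ so that $n(\tau^{-1/n}-1)\to\ln(1/\tau)$, and minimize over $\tau$. This proves
\begin{equation}\label{eq:layer}
\mu|z^k-z^{k+1}|^2\le A(\kappa)\,W^k .
\end{equation}

\smallskip\noindent\emph{Step 5: Summing over layers.}
We have $\|d\|=|z^0-z^{h+1}|\le\sum_{k=0}^h|z^k-z^{k+1}|$. By \eqref{eq:last}, \eqref{eq:layer} and Cauchy--Schwarz, $\mu\|d\|^2\le B\sum_kW^k$. By \eqref{eq:W}, $\sum_kW^k\le\lsub+\Lambda\|d\|^2$. Hence
\begin{equation}\label{eq:weak}
\lsub\ge(\mu/B-\Lambda)\,\|\hat x-x^\star\|^2 .
\end{equation}

\smallskip\noindent\emph{Step 6: Regularization.}
Let $K=2B\Lambda$ and consider the utilities $U_i(x)-\frac K2\|x_i-\hat x_i\|^2$. This game has constants $\mu+K$ and $L+K$, whose ratio $(L+K)/(\mu+K)$ is at most $\kappa$. Its feedback is unchanged, and its suboptimality loss at $\hat x$ is at most $\lsub$. Let $\tilde x$ be its equilibrium and put $a=\mu/B$. Applying \eqref{eq:weak} to this game gives
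\[
\lsub\ge(a+\Lambda)\|\hat x-\tilde x\|^2 .
\]
The two equilibrium conditions imply
\begin{gather*}
(F(\tilde x)+K(\tilde x-\hat x))^\top(x^\star-\tilde x)\ge0,\\
F(x^\star)^\top(\tilde x-x^\star)\ge0 .
\end{gather*}
Their sum and strong monotonicity give $\mu\|\tilde x-x^\star\|\le K\|\hat x-\tilde x\|$. Thus $\|d\|\le(1+2\Lambda/a)\|\hat x-\tilde x\|$, and
\[
\frac{\lsub}{\|d\|^2}\ge\frac{a^2(a+\Lambda)}{(a+2\Lambda)^2}\ge\frac{a^2}{a+4\Lambda}
=\frac{\mu^2}{B\mu+4B^2\Lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Part 1.} The lower bound follows from Theorem~\ref{thm:main} and \eqref{eq:A}. For the upper bound we may scale the utilities and assume $\mu=1$. Let $T>4h$, and put
\begin{gather*}
\delta=T^{-1/2},\qquad\alpha=\frac{1+\delta^2}{1-2\delta\sqrt h},\\
J(R)=\int_0^R\sqrt{1-(1+\delta\sigma)^{-2}}\,d\sigma\quad(R\ge0).
\end{gather*}
The function $J$ is nonnegative and continuously differentiable. Since $\sqrt{1-a}\ge1-a$ on $[0,1]$, it satisfies $R-1/\delta\le J(R)\le R$.

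There are $h+1$ players, with $\X_i=[\delta e^{-T},\delta]$ for $i\le h$ and $\X_{h+1}=[0,hT]$. Let $R_0=0$, and for $1\le i\le h$ define
\begin{gather*}
u_i=T+\ln(x_i/\delta)\in[0,T],\\
\rho_i=1+\delta R_{i-1},\qquad R_i=u_i+J(R_{i-1})\in[0,iT].
\end{gather*}
The utilities are
\[
U_i=\alpha\rho_i^2u_i\ \ (i\le h),\qquad U_{h+1}=-(x_{h+1}-R_h)^2 .
\]
Each $U_i$ depends only on $x_1,\dots,x_i$, so the ranking $\pi(i)=i-1$ shows that the feedback at depth $h$ is zero. We have $F_i=-\alpha\rho_i^2/x_i$ for $i\le h$ and $F_{h+1}=2(x_{h+1}-R_h)$. Assumption~\ref{ass} holds with
\[
L_T=\alpha\,(1+h\sqrt T)^2\,T e^{2T},
\]
and $\ln L_T=(2+o(1))T$ as $T\to\infty$.

We check strong monotonicity. The map $F$ is continuously differentiable on $\X$. Fix a point and a direction $v$, and let a dot denote the derivative along $v$. Put $\xi_i=\rho_iv_i/x_i$ for $i\le h$. Then
\[
\dot R_i=\rho_i^{-1}\xi_i+\sqrt{1-\rho_i^{-2}}\;\dot R_{i-1}.
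\]
By Cauchy--Schwarz, $\dot R_i^2\le\xi_i^2+\dot R_{i-1}^2$, so $|\dot R_i|\le\|\xi\|$ for all $i$. Therefore
\begin{align*}
v^\top\dot F&=\alpha\sum_{i\le h}\big(\xi_i^2-2\delta\xi_i\dot R_{i-1}\big)
+2v_{h+1}(v_{h+1}-\dot R_h)\\
&\ge\alpha(1-2\delta\sqrt h)\|\xi\|^2+v_{h+1}^2-\dot R_h^2\\
&\ge\delta^2\|\xi\|^2+v_{h+1}^2\ \ge\ \|v\|^2 ,
\end{align*}
where the last step uses $|v_i|\le\delta|\xi_i|$. Thus $F$ is $1$-strongly monotone.

For $i\le h$, $U_i$ is strictly increasing in $x_i$. At the equilibrium, then, $u_i=T$ and $x^\star_{h+1}=R_h\ge h(T-\sqrt T)$. Let $\hat x$ be the lower corner of $\X$, where $u_i=R_i=0$ and $\rho_i=1$. There each of the first $h$ players has $\ell_i=\alpha T$, and the last plays a best response. Hence
\[
\frac{\lsub}{\lpred}\le\frac{\alpha hT}{h^2(T-\sqrt T)^2}=\frac{2+o(1)}{h\ln L_T}.
\]
By continuity, every large $\kappa$ equals $L_T$ for some $T\ge5h$, and $T\to\infty$ as $\kappa\to\infty$.

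\smallskip\noindent\emph{Part 2.}
Let $\lambda=\min\{\Lambda,L-\mu\}$. Take $n\ge2$ players with $\X_i=[0,1]$ and
\begin{equation}\label{eq:cycle}
U_i=-\tfrac12(\mu+\lambda)x_i^2+\lambda x_ix_{i-1},
\end{equation}
with indices modulo $n$. The Jacobian of $F$ is $(\mu+\lambda)I-\lambda\Pi$ for a permutation matrix $\Pi$. So the game is $\mu$-strongly monotone and satisfies Assumption~\ref{ass}. By \eqref{eq:C} with a constant ranking, its feedback is at most $\lambda$ at every depth. The equilibrium is $0$. At $\hat x=\mathbf 1$, each best response is $\lambda/(\mu+\lambda)$ and gains $\mu^2/(2(\mu+\lambda))$, while $\lpred=n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:signed}]
Suppose that there is no positive cycle, and fix $x\neq y$. Call an edge $r\to i$ \emph{reinforcing} if $d_id_r\ne0$ and its sign is that of $d_id_r$. Around a cycle of reinforcing edges, the product of the signs would be $\prod_i\operatorname{sign}(d_i)^2=1$. So there is no such cycle. Let $\pi(i)\le h$ be the length of the longest reinforcing path ending at $i$. If $r\ne i$ and $\pi(r)\ge\pi(i)$, there is no reinforcing edge $r\to i$, and by compatibility $G_i$ is nonincreasing in $z_r$. Hence all $e_i$ vanish. Theorem~\ref{thm:main} with $\Lambda=0$ gives the lower bounds in cases 1 and 2. With $\Lambda=\infty$ it gives the lower bound in case 3.

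For the upper bounds, note that replacing $x_i$ by $-x_i$ flips the signs of all edges at $i$. Such reflections can make any single edge positive, and can make all edges of a positive cycle positive. In case 2 we place on one edge the game from Part 1 above with $h=1$. In case 3 we place on the cycle the game \eqref{eq:cycle} with $\lambda=L-\mu$. All other players receive the utility $-\mu x_i^2/2$ on $[0,1]$ and are observed at $0$. In case 1 all players receive this utility and are observed at $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Lower bound on $c^\star$.}
Let $y$ be an equilibrium of a variant, let $x$ be the observation, and put $d=x-y$. The function
\[
\sigma\mapsto\psi_i(y_i+\sigma d_i)+\sigma\,d_i^\top F_i(y)
\]
is convex on $[0,1]$. Its right derivative at $0$ is nonnegative, because $y_i$ is a best response. It is therefore nondecreasing, and
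\[
\psi_i(x_i)-\psi_i(x_i-td_i)\ge-t\,d_i^\top F_i(y),\qquad 0\le t\le1 .
\]
The deviations $x_i-td_i$ now give $\lsub\ge D(x,y)$ in the variant. Thus $c^\star\ge\inf_{x\neq y} D(x,y)/\|d\|^2$.

\smallskip\noindent\emph{Upper bound on $c^\star$.}
Since $D\ge0$, we may assume $c^\star>0$. Fix $x\ne y$. For $\sigma>0$, let $V_\sigma$ be the variant with $\X_i'=[x_i,y_i]$ and the linear cost with gradient $\sigma d_i-F_i(y)$. In the coordinates $z$, its marginal utilities are
\begin{equation}\label{eq:tilt}
G_i(z)-G_i(\mathbf 1)+\sigma\|d_i\|^2 .
\end{equation}
The function $G_i$ is continuous: by smoothness it is, locally, a uniform limit of one-sided difference quotients of the continuous function $U_i$. The point $z=\mathbf 1$ is an equilibrium of every $V_\sigma$. We claim that it is the only one.

Otherwise, for some $\sigma_0>0$, the set
\[
E=\{(z,\sigma):\sigma\ge\sigma_0,\ z\ne\mathbf 1\text{ is an equilibrium of }V_\sigma\}
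\]
is non-empty. A point $z\ne\mathbf 1$ at which all the quantities \eqref{eq:tilt} are positive is not an equilibrium. This excludes from $E$ all large $\sigma$, and all $z$ in a fixed neighborhood of $\mathbf 1$. The equilibrium conditions are closed, so $E$ is compact. Choose $(\bar z,\bar\sigma)\in E$ with $\bar\sigma$ maximal. For $\sigma>\bar\sigma$, the only equilibrium of $V_\sigma$ is $\mathbf 1$. At the observation $\bar z$, this variant has
\[
\lpred=|\mathbf 1-\bar z|^2>0,\qquad\lsub\le(\sigma-\bar\sigma)\|d\|^2 .
\]
Letting $\sigma\downarrow\bar\sigma$ contradicts $c^\star>0$, and the claim follows.

At the observation $x$, the variant $V_\sigma$ therefore has $\lpred=\|d\|^2$ and $\lsub\le D(x,y)+\sigma\|d\|^2$. Letting $\sigma\downarrow0$ gives $c^\star\|d\|^2\le D(x,y)$.

\smallskip\noindent\emph{Comparison with $\nu$.}
Put $a_i=d_i^\top[F_i(x)-F_i(y)]$. By smoothness and concavity, the $i$th bracket in $D(x,y)$ lies between $ta_i-\frac L2t^2\|d_i\|^2$ and $ta_i$. The upper estimate gives $c^\star\le\nu$. Pairs that differ in one block show that $\nu\le L$. In the lower estimate, choose $t=\nu/L$ if $a_i>0$ and $t=0$ otherwise. This gives $D(x,y)\ge\nu^2\|d\|^2/(2L)$.
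\end{proof}

\end{document}
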